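\documentclass[10pt]{IEEEtran}
\usepackage{mathrsfs,amsfonts,amsmath,amssymb}
\newcommand{\net}{\mathscr{N}}
\newcommand{\pnet}{\mathscr{P}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\In}{\operatorname{In}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\begin{document}
\onecolumn
\title{On the capacity of 3-source 3-terminal and 2-source 2-terminal sum-networks of arbitrary min-cut}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sum-network is a directed acyclic network of unit-capacity edges whose terminals all demand the sum of the source symbols over a finite field. Its capacity is at most the smallest source-terminal min-cut $\mu$. With three sources, three terminals and $\mu=1$, the capacity is known to be either $2/3$ or $1$. We show that the fraction $2/3$ cannot be guaranteed for larger min-cuts: for every $\mu$ there is a 3-source 3-terminal sum-network whose capacity is at most $(3\mu+2)/5$, even with nonlinear codes. We then show that $2/3$ is exactly the fraction that can be guaranteed with two sources and two terminals. Every such network has linear coding capacity at least $2\mu/3$, and for every $\mu$ there is one with capacity at most $(2\mu+1)/3$. Our code improves the time-sharing bound $\mu/\min\{m,n\}$ for all numbers $m,n\geq 2$ of sources and terminals. For three sources and three terminals it places the guaranteed fraction between $2/5$ and $3/5$; the exact value in this case remains open.
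\end{abstract}
\begin{IEEEkeywords}
Network coding, function computation, sum-networks, min-cut bound, non-commutative rank
\end{IEEEkeywords}

\section{Introduction}
The capacity of a multicast network equals the smallest source-terminal min-cut~\cite{ahlswede}, and linear codes attain it~\cite{li,koetter}. If the terminals demand the sum of several sources, this min-cut is still an upper bound, but it is not always attained. We ask how large the loss can be when the numbers of sources and terminals are small and the min-cut is arbitrary. Three lines of work bear on the question.

\begin{enumerate}
\item {\bf Networks with one terminal:} Cut-set bounds for general functions are developed in~\cite{appuswamy}. For the sum over a finite field, reversing the edges gives a multicast problem, so the min-cut is attained~\cite{bounds,raidey}.

\item {\bf Fixed channels with several receivers:} Suh, Goela and Gastpar~\cite{suh} studied sums over single-hop linear deterministic channels. They introduced function alignment, and proved converse bounds that are stronger than the cut-set bound.

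\item {\bf Networks with several terminals:} Here the relays may code freely. Much of the work concerns rate one~\cite{ramamoorthy,ramlang,shenvi,song}, or networks in which the numbers of sources and terminals grow~\cite{raidey,tripathy}. The present paper uses this model.
\end{enumerate}

\subsection{Standard definitions and review of known results}
Fix a finite field $F$. An $ms/nt$ {\it sum-network} is a directed acyclic multigraph $\net=(V,E)$ with sources $s_1,\ldots,s_m$ and terminals $t_1,\ldots,t_n$. Sources have no incoming edges and terminals have no outgoing edges. Each edge carries one symbol of $F$ per use.

\begin{definition}
In a $(k,\ell)$ {\it fractional network code}, source $s_i$ holds an arbitrary $x_i\in F^k$. Each edge carries an element of $F^\ell$ computed from the information available at its tail, and every terminal recovers $x_1+\cdots+x_m$ without error. The {\it capacity} $C(\net)$ is the supremum of $k/\ell$ over all such codes. The {\it linear coding capacity} is the supremum over $F$-linear codes.
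\end{definition}

\begin{definition}
The {\it min-cut} $\mu(\net)$ is the minimum over $i,j$ of the largest number of edge-disjoint paths from $s_i$ to $t_j$. The network is {\it connected} if $\mu(\net)\geq1$.
\end{definition}

The following results are the closest to ours.

$\bullet$ A connected sum-network with two sources or two terminals supports rate one~\cite{ramamoorthy}. So does a $3s/3t$ sum-network with $\mu\geq 2$~\cite{ramlang,shenvi}.

$\bullet$ Shenvi and Dey~\cite{shenvi} characterized the $3s/3t$ sum-networks that support rate one. They proved that the capacity of a $3s/3t$ sum-network is $0$, $2/3$ or at least $1$. Replacing each edge of a network of capacity $2/3$ by $\mu$ parallel edges gives min-cut $\mu$ and capacity $2\mu/3$. The natural strengthening of their theorem is therefore that $C\geq 2\mu/3$ for all $3s/3t$ sum-networks.

$\bullet$ Rai, Dey and Shenvi~\cite{bounds} noted that $\mu/\min\{m,n\}\leq C\leq\mu$, the lower bound being obtained by time-sharing. For $\min\{m,n\}=2$ and $\mu>1$ they asked whether the upper bound is achievable and whether the lower bound is loose. For $\min\{m,n\}\geq3$ they conjectured that the lower bound is loose. To our knowledge, no better general fraction of $\mu$ has been published.

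$\bullet$ Tripathy and Ramamoorthy~\cite{tripathy} constructed sum-networks with any prescribed min-cut and arbitrarily small capacity. These have many sources and terminals.

$\bullet$ For the symmetric non-degenerate channels of~\cite{suh} with $q$ transmitters and $q$ receivers, the computation rate is at most $q/(2q-1)$ times the number of signal levels. The constants $2/3$ and $3/5$ thus occur there, for one given channel. In a sum-network the relays choose the channel. A converse must then cover all their choices, and an achievability proof must find a usable channel in every graph.

\subsection{Our contribution}
All our results hold over every finite field.

1. We construct $3s/3t$ sum-networks with min-cut $\mu$ and capacity at most $(3\mu+2)/5$ (Theorem~\ref{th:three}). So the fraction $2/3$ of~\cite{shenvi} cannot be guaranteed for any $\mu\geq7$.

2. We show that the least capacity of a $2s/2t$ sum-network with min-cut $\mu$ lies between $2\mu/3$ and $(2\mu+1)/3$ (Theorem~\ref{th:two}). This is an approximate max-flow min-cut theorem with the optimal constant, and it answers both questions of~\cite{bounds} for these networks.

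3. We improve the fraction $1/\min\{m,n\}$ for every fixed $m,n\geq2$, as conjectured in~\cite{bounds} for $\min\{m,n\}\geq3$ (Theorem~\ref{th:general}). For $3s/3t$ sum-networks we obtain $2/5$ in place of $1/3$.

Some ingredients are borrowed. Our converse combines the rectangle property of communication protocols~\cite{kn} with the entropy summation over receivers used in~\cite{suh}. Our code uses function alignment~\cite{suh} at the ends of the network and a generic code inside it, a division of labor used for multiple unicast in~\cite{meng}. The main new step is Lemma~\ref{lem:eig}, which shows that no graph can force a mismatch between two terminals that would defeat the alignment.

Section~\ref{sec:notation} defines the networks and codes that we use. Section~\ref{sec:results} states the results, Section~\ref{sec:proofs} proves them, and Section~\ref{sec:conclusion} lists what remains open.

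\section{Notations and new definitions}\label{sec:notation}

\begin{definition}
The {\it guaranteed fraction} $\rho(m,n)$ is the infimum of $C(\net)/\mu(\net)$ over all connected $ms/nt$ sum-networks.
\end{definition}

The published bounds give $1/2\leq\rho(2,2)\leq1$ and $1/3\leq\rho(3,3)\leq2/3$. Our upper bounds come from one family of networks, shown in Fig.~\ref{fig:path}.

\begin{definition}
Let $q\geq2$, $\mu\geq1$ and $L=q\mu+q-1$. For an integer $p$, let $[p]\in\{1,\ldots,q\}$ be congruent to $p$ modulo $q$. The {\it path network} $\pnet_{q,\mu}$ has $q$ sources, $q$ terminals, and nodes $u_p,v_p$ for $1\leq p\leq L$. Its edges are
\[
e_p=(u_p,v_p),\quad (s_{[p]},u_p),\quad (v_p,t_{[p]})\quad(1\leq p\leq L),
\qquad (v_p,u_{p+1})\quad(1\leq p<L).
\]
\end{definition}

\begin{figure}[h]
\[
\begin{array}{ccccccccccc}
s_1&&s_2&&s_3&&s_1&&&&s_2\\
\downarrow&&\downarrow&&\downarrow&&\downarrow&&&&\downarrow\\
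e_1&\to&e_2&\to&e_3&\to&e_4&\to&\cdots&\to&e_{3\mu+2}\\
\downarrow&&\downarrow&&\downarrow&&\downarrow&&&&\downarrow\\
t_1&&t_2&&t_3&&t_1&&&&t_2
\end{array}
\]
\caption{The network $\pnet_{3,\mu}$. Arrows enter the tail of $e_p$ and leave its head. Repeated labels denote the same source or terminal.}
\label{fig:path}
\end{figure}

The remaining definitions concern a connected $2s/nt$ sum-network with min-cut $\mu$ and $n\geq2$. Let $K$ be the algebraic closure of $F$. As in~\cite{koetter}, attach $\mu$ {\it input edges} entering each source and $\mu$ {\it output edges} leaving each terminal. They represent computations inside these nodes. Let $\bar E$ be the enlarged edge set, and let $E^\circ\subset\bar E$ consist of all edges other than the input edges. For $e\in E^\circ$, let $\In(e)$ be the set of edges of $\bar E$ entering the tail of $e$.

\begin{definition}
An {\it inner code} $Z$ of dimension $d$ is a choice of a matrix $Z_{ef}\in K^{d\times d}$ for each $e\in E^\circ$ and $f\in\In(e)$. Given vectors in $K^d$ on the input edges, the other edges carry
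\begin{equation}\label{eq:local}
y_e=\sum_{f\in\In(e)}Z_{ef}\,y_f .
\end{equation}
If the input edges of $s_1$ and $s_2$ carry $u,v\in K^{\mu d}$ respectively, the output edges of $t_j$ carry $H_{j1}u+H_{j2}v$. The $\mu d\times\mu d$ matrices $H_{ji}$ are polynomial in the entries of $Z$. We call $Z$ {\it regular} if all $H_{ji}$ are invertible, and then put $P_j=H_{j1}^{-1}H_{j2}$.
\end{definition}

Routing along $\mu$ edge-disjoint paths from $s_i$ to $t_j$ makes $H_{ji}$ the identity. So each $\det H_{ji}$ is a nonzero polynomial. Since $K$ is infinite, regular inner codes exist in every dimension.

\begin{definition}
An element $\lambda\in K$ is an {\it eigenvalue} of a regular inner code if $P_j-\lambda P_l$ is singular for some $j\neq l$.
\end{definition}

A regular inner code has finitely many eigenvalues, and $0$ is not one of them. The {\it direct sum} of inner codes is formed with block-diagonal matrices $Z_{ef}$. Up to a fixed reordering of coordinates, its matrices $H_{ji}$ are the direct sums of those of the summands.

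\section{Results}\label{sec:results}
We state the theorems first, followed by the lemmas on which they rest.

\begin{theorem}\label{th:three}[{\bf Three sources and three terminals}]
For every $\mu\geq1$, the $3s/3t$ sum-network $\pnet_{3,\mu}$ has min-cut $\mu$, and the following hold.

A. Its capacity is at most $(3\mu+2)/5$. This is less than $2\mu/3$ whenever $\mu\geq7$.

B. If $\mu\equiv1\pmod 5$, its capacity equals $(3\mu+2)/5$ and is attained using additions only.
\end{theorem}

\begin{theorem}\label{th:two}[{\bf Two sources and two terminals}]

A. Every $2s/2t$ sum-network with min-cut $\mu\geq1$ has linear coding capacity at least $2\mu/3$.

B. For every $\mu\geq1$, the $2s/2t$ sum-network $\pnet_{2,\mu}$ has min-cut $\mu$ and capacity at most $(2\mu+1)/3$, with equality if $\mu\equiv1\pmod3$.
\end{theorem}

For example, $\pnet_{2,2}$ has min-cut $2$ and capacity at most $5/3$. Thus the min-cut is achievable in all $2s/2t$ sum-networks only for $\mu\leq1$. Part A is a special case of the next theorem.

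\begin{theorem}\label{th:general}[{\bf Improvement on time-sharing}]
Let $m,n\geq2$ and $M=\max\{m,n\}$. Every $ms/nt$ sum-network with min-cut $\mu\geq1$ has linear coding capacity at least
\[
\frac{2M}{2M-1}\cdot\frac{\mu}{\min\{m,n\}} .
\]
\end{theorem}

Letting $\mu$ grow in the two examples gives the following.

\begin{corollary}
$\rho(2,2)=2/3$, and $2/5\leq\rho(3,3)\leq3/5$.
\end{corollary}

Both upper bounds follow from one lemma.

\begin{lemma}\label{lem:path}
The network $\pnet_{q,\mu}$ has min-cut $\mu$, and
\[
\left\lfloor\frac{L}{2q-1}\right\rfloor\leq C(\pnet_{q,\mu})\leq\frac{L}{2q-1}.
\]
The lower bound is attained using additions only.
\end{lemma}

The lower bound in Theorem~\ref{th:general} needs three lemmas. A network may force the eigenvalue $1$. For instance, if all paths cross one unit edge and $\mu=1$, then all $P_j$ coincide. The next lemma says that no other eigenvalue can be forced.

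\begin{lemma}\label{lem:eig}
For every connected $2s/nt$ sum-network with $n\geq 2$ and every finite set $\Lambda\subset K\setminus\{1\}$, there is a regular inner code with no eigenvalue in $\Lambda$.
\end{lemma}

\begin{lemma}\label{lem:spread}
For every connected $2s/nt$ sum-network with $n\geq2$ and min-cut $\mu$, and every $N\geq1$, there are an integer $d\geq1$ and a regular inner code of dimension $Nd$ such that
\[
\rank\big((1-\beta)P_j+\beta P_l\big)\geq(N-1)\mu d\qquad\text{for all } j,l \text{ and all }\beta\in K.
\]
\end{lemma}

The last lemma turns this rank condition into encoders and decoders.

\begin{lemma}\label{lem:align}
Let $P_1,\ldots,P_n\in K^{\nu\times\nu}$ and $w\geq1$. Suppose that $(1-\beta)P_j+\beta P_l$ has rank at least $(2n-1)w$ for all $j,l$ and all $\beta\in K$. Then there are $V_1,V_2\in K^{\nu\times nw}$ and $U_1,\ldots,U_n\in K^{nw\times\nu}$ such that
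\[
U_j(V_1x+P_jV_2x')=x+x'\qquad\text{for all } j \text{ and all } x,x'\in K^{nw}.
\]
\end{lemma}

\section{Proofs}\label{sec:proofs}
We begin with three known facts. The {\it reverse} of a sum-network is obtained by reversing every edge and exchanging sources with terminals. It has the same min-cut.

\begin{lemma}\cite[Lemma 6]{raidey}\label{lem:reverse}
A sum-network has a linear $(k,\ell)$ code over $F$ if and only if its reverse has one.
\end{lemma}

The second fact is the characterization of full non-commutative rank. See~\cite{fortin} and~\cite[Theorem 1.5]{iqs}.

\begin{lemma}\label{lem:shrunk}
Let $B_1,\ldots,B_h:\mathscr D\to\mathscr R$ be linear maps between $K$-vector spaces of the same finite dimension. Suppose that $\sum_iB_i\otimes C_i$ is singular for every $d\geq1$ and all $C_1,\ldots,C_h\in K^{d\times d}$. Then some subspace $U\subseteq\mathscr D$ satisfies $\dim\sum_iB_i(U)<\dim U$.
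\end{lemma}

The third is a standard property of linear spaces of matrices.

\begin{lemma}\label{lem:maxrank}
If $\Phi$ has the largest rank in a linear space of matrices over $K$, then every $\Phi'$ in that space maps the kernel of $\Phi$ into the image of $\Phi$.
\end{lemma}
\begin{IEEEproof}
Let $\Phi z_1,\ldots,\Phi z_r$ be a basis of the image. Suppose that $\Phi z=0$ and that $\Phi'z$ is outside the image. The $r+1$ vectors $(\Phi+\tau\Phi')z_1,\ldots,(\Phi+\tau\Phi')z_r,\Phi'z$ are independent for $\tau=0$, and hence for some $\tau\neq0$. As $(\Phi+\tau\Phi')z=\tau\Phi'z$, they all lie in the image of $\Phi+\tau\Phi'$. This contradicts maximality.
\end{IEEEproof}

\medskip
{\bf Proof of Lemma~\ref{lem:path}:}

{\it Part 1: The min-cut.} Fix $i,j$, and let $\delta\in\{0,\ldots,q-1\}$ be congruent to $j-i$ modulo $q$. For $h=0,\ldots,\mu-1$, take the path from $s_i$ through $e_{i+hq},\ldots,e_{i+hq+\delta}$ to $t_j$. The largest index is at most $q\mu+q-1=L$, so these paths exist, and they are edge-disjoint. Terminal $t_q$ has exactly $\mu$ incoming edges. Hence the min-cut is $\mu$.

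{\it Part 2: The upper bound.} Consider any $(k,\ell)$ code, linear or not. Let the messages $X_1,\ldots,X_q$ be independent and uniform on $F^k$, and let $S$ be their sum. Entropies are taken to base $|F|$. Let $Y_p$ be the value on $e_p$, and let $Y=(Y_1,\ldots,Y_L)$. There are functions $\phi_p$ such that $Y_p=\phi_p(Y_{p-1},X_{[p]})$, where $Y_0$ is a constant.

Fix a value $y$ that $Y$ can take. By induction on $p$, the message tuples producing $y$ form the product set $R_1\times\cdots\times R_q$, where
\[
R_i=\{x\in F^k:\ \phi_p(y_{p-1},x)=y_p\text{ for all } p \text{ with }[p]=i\}.
\]
Everything that a terminal receives is a function of $Y$, so the sum is constant on this product set. Changing one message alone changes the sum. Each $R_i$ is therefore a singleton. Thus $Y$ determines all the messages, and $H(Y)=qk$.

Let $Y^{(j)}=(Y_p:[p]=j)$. Terminal $t_j$ recovers $S$ from $Y^{(j)}$, so $H(Y^{(j)}\mid S)=H(Y^{(j)})-k$. Each $Y_p$ belongs to exactly one $Y^{(j)}$. Hence
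\[
qk=H(S)+H(Y\mid S)\leq k+\sum_{j=1}^q\big(H(Y^{(j)})-k\big)\leq L\ell-(q-1)k .
\]
This gives $k/\ell\leq L/(2q-1)$.

{\it Part 3: The lower bound.} Any $2q-1$ consecutive edges $e_p$ can deliver one sum in one use. The first $q$ of them accumulate one symbol from each source. The last $q$, beginning with the edge on which the sum is completed, carry it to the $q$ terminals. The path contains $\lfloor L/(2q-1)\rfloor$ disjoint groups of this kind.

\medskip
{\bf Proof of Lemma~\ref{lem:eig}:}

Since $0$ is never an eigenvalue, we may assume that $0\notin\Lambda$. For $j\neq l$ and $\lambda\in K$, put
\[
A_{jl}^\lambda(Z)=\begin{pmatrix}H_{j1}&H_{j2}\\ H_{l1}&\lambda H_{l2}\end{pmatrix}.
\]
If $Z$ is regular, then
\begin{equation}\label{eq:det}
\det A_{jl}^\lambda(Z)=\det H_{j1}\,\det H_{l1}\,\det(\lambda P_l-P_j).
\end{equation}

\begin{claim}\label{cl:main}
For all $j\neq l$ and $\lambda\notin\{0,1\}$, some inner code $Z$ makes $A_{jl}^\lambda(Z)$ invertible.
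\end{claim}
\begin{IEEEproof}
Fix $j,l$, and suppose that the claim fails for $\lambda$. We show that it then fails for every other value outside $\{0,1\}$, which will be impossible.

{\it Step 1: Two copies of the network.} Assign to each $e\in\bar E$ a subspace of $K^2$ as follows, where $\langle\cdot\rangle$ denotes span:
\[
D_e^\lambda=\begin{cases}
\langle(1,1)\rangle&\text{if $e$ is an input edge of $s_1$},\\
\langle(1,\lambda)\rangle&\text{if $e$ is an input edge of $s_2$},\\
\langle(0,1)\rangle&\text{if $e$ is an output edge of $t_j$},\\
\langle(1,0)\rangle&\text{if $e$ is an output edge of $t_l$},\\
K^2&\text{otherwise}.
\end{cases}
\]
Let $\mathscr D^\lambda=\bigoplus_{e\in\bar E}D_e^\lambda$ and $\mathscr R=\bigoplus_{e\in E^\circ}K^2$. Both have dimension $2|\bar E|-4\mu$. For $e\in E^\circ$ and $f\in\In(e)\cup\{e\}$, let $B_{ef}^\lambda:\mathscr D^\lambda\to\mathscr R$ copy the $f$-component of its argument into the $e$-component, setting the other components to zero. For an inner code $Z$ of dimension $d$, put
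\[
T^\lambda(Z)=\sum_{e\in E^\circ}\Big(B_{ee}^\lambda\otimes I_d-\sum_{f\in\In(e)}B_{ef}^\lambda\otimes Z_{ef}\Big).
\]

A vector in the kernel of $T^\lambda(Z)$ is a pair of solutions of~(\ref{eq:local}), one for each coordinate of $K^2$. The spaces on the input edges say that if the first solution has inputs $(u,v)$, then the second has inputs $(u,\lambda v)$. The spaces on the output edges say that the first solution vanishes on the output edges of $t_j$, and the second on those of $t_l$. That is,
\[
H_{j1}u+H_{j2}v=0,\qquad H_{l1}u+\lambda H_{l2}v=0 .
\]
Since the graph is acyclic, $(u,v)$ determines both solutions. Hence $T^\lambda(Z)$ is singular if and only if $A_{jl}^\lambda(Z)$ is singular. The same holds with any $\lambda'\notin\{0,1\}$ in place of $\lambda$.

{\it Step 2: A certificate of singularity.} Consider $\sum B_{ef}^\lambda\otimes C_{ef}$, summed over $e\in E^\circ$ and $f\in\In(e)\cup\{e\}$, with arbitrary $C_{ef}\in K^{d\times d}$. If all $C_{ee}$ are invertible, multiplying each $e$-component by $C_{ee}^{-1}$ turns this map into $T^\lambda(Z)$ with $Z_{ef}=-C_{ee}^{-1}C_{ef}$. By our supposition it is singular. Such choices are Zariski dense, so it is singular for all choices of the $C_{ef}$.

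Let $U\subseteq\mathscr D^\lambda$ be the subspace given by Lemma~\ref{lem:shrunk}, and let $U_f\subseteq D_f^\lambda$ be its projection to the $f$-component. The space $B_{ef}^\lambda(U)$ is a copy of $U_f$ in the $e$-component of $\mathscr R$. Also, $\dim U\leq\sum_f\dim U_f$. Therefore
\begin{equation}\label{eq:cert}
\sum_{e\in E^\circ}\dim\Big(U_e+\sum_{f\in\In(e)}U_f\Big)<\sum_{f\in\bar E}\dim U_f .
\end{equation}

{\it Step 3: Changing $\lambda$.} Let $\lambda'\notin\{0,1,\lambda\}$. Define a permutation $\pi$ of the subspaces of $K^2$ that exchanges $\langle(1,\lambda)\rangle$ with $\langle(1,\lambda')\rangle$ and fixes every other subspace. It preserves dimensions and inclusions. It also preserves sums, because any two distinct lines span $K^2$. Finally, $\pi(D_e^\lambda)=D_e^{\lambda'}$ for all $e$, since neither exchanged line is $\langle(1,1)\rangle$, $\langle(0,1)\rangle$ or $\langle(1,0)\rangle$.

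Thus $U'=\bigoplus_f\pi(U_f)$ is a subspace of $\mathscr D^{\lambda'}$, and~(\ref{eq:cert}) remains true with each $U_f$ replaced by $\pi(U_f)$. This says that $\dim\sum B_{ef}^{\lambda'}(U')<\dim U'$. Every linear combination of the maps $B_{ef}^{\lambda'}$ is therefore singular. In particular, $T^{\lambda'}(Z)$ is singular for every inner code $Z$ of dimension one.

Take such a $Z$ that is regular. By Step 1 and~(\ref{eq:det}), every $\lambda'\notin\{0,1,\lambda\}$ is an eigenvalue of $Z$. But $Z$ has finitely many eigenvalues and $K$ is infinite. This contradiction proves the claim.
\end{IEEEproof}

Apply Claim~\ref{cl:main} to all $j\neq l$ and $\lambda\in\Lambda$, and let $d$ be a common multiple of the dimensions obtained. Taking direct sums of copies shows that each $\det A_{jl}^\lambda$ is a nonzero polynomial on the inner codes of dimension $d$. So is each $\det H_{ji}$. Choose a point at which none of these finitely many polynomials vanishes. It is a regular inner code, and by~(\ref{eq:det}) it has no eigenvalue in $\Lambda$.

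\medskip
{\bf Proof of Lemma~\ref{lem:spread}:}

Using Lemma~\ref{lem:eig}, choose regular inner codes $Z^1,\ldots,Z^N$ in turn, each avoiding all eigenvalues of the earlier ones other than $1$. Replace each by a direct sum of copies of itself so that all have the same dimension $d$. This does not change their sets of eigenvalues. Let $Z=Z^1\oplus\cdots\oplus Z^N$.

If $j=l$ or $\beta\in\{0,1\}$, the matrix $(1-\beta)P_j+\beta P_l$ of $Z$ is invertible. Otherwise it is a nonzero multiple of $P_j-\lambda P_l$, where $\lambda=\beta/(\beta-1)\neq1$. This matrix has $N$ diagonal blocks of size $\mu d$, at most one of which is singular. Its rank is at least $(N-1)\mu d$.

\medskip
{\bf Proof of Lemma~\ref{lem:align}:}

Split each message into $n$ parts of length $w$, writing $x=(x_1,\ldots,x_n)$ and $x'=(x_1',\ldots,x_n')$. We align the $l$-th parts at the $l$-th terminal. For a tuple $W=(W_1,\ldots,W_n)$ of $\nu\times w$ matrices, set
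\[
V_1=(P_1W_1\ \cdots\ P_nW_n),\qquad V_2=(W_1\ \cdots\ W_n).
\]
Define a linear map $\Phi_j(W):K^{nw}\times K^{(n-1)w}\to K^\nu$ by
\[
\Phi_j(W)(a,b)=\sum_{l=1}^nP_jW_la_l+\sum_{l\neq j}(P_l-P_j)W_lb_l .
\]
Then
\begin{equation}\label{eq:received}
V_1x+P_jV_2x'=\Phi_j(W)\big(x+x',\,(x_l)_{l\neq j}\big).
\end{equation}
The map $\Phi_j(W)$ depends linearly on $W$, and it has its largest rank on a nonempty Zariski open set of tuples. Fix $W$ in the intersection of these $n$ open sets.

\begin{claim}\label{cl:kernel}
If $\Phi_j(W)(a,b)=0$, then $a=0$.
\end{claim}
\begin{IEEEproof}
Suppose that $a_l\neq0$. The kernel is then nonzero, so $\rank\Phi_j(W)<(2n-1)w$. Choose a row vector $\varphi$ with $\varphi a_l=1$. Put $\beta=\varphi b_l$ if $l\neq j$, and $\beta=0$ if $l=j$. For any $v\in K^\nu$, let $W'$ have $l$-th member $v\varphi$ and all other members zero. Then
\[
\Phi_j(W')(a,b)=\big((1-\beta)P_j+\beta P_l\big)v .
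\]
By Lemma~\ref{lem:maxrank}, this vector lies in the image of $\Phi_j(W)$. As $v$ is arbitrary, the hypothesis gives $\rank\Phi_j(W)\geq(2n-1)w$, a contradiction.
\end{IEEEproof}

By Claim~\ref{cl:kernel}, the rule $\Phi_j(W)(a,b)\mapsto a$ is a well-defined linear map on the image of $\Phi_j(W)$. Extend it to a linear map $U_j$ on $K^\nu$. The lemma follows from~(\ref{eq:received}).

\medskip
{\bf Proof of Theorem~\ref{th:general}:}

We show for all $m,n\geq2$ that the linear coding capacity is at least
\begin{equation}\label{eq:rate}
\frac{2}{m}\cdot\frac{n\mu}{2n-1}.
\end{equation}
If $m\leq n$, this is the stated bound. If $m>n$, we apply it to the reverse network and use Lemma~\ref{lem:reverse}.

{\it Case 1: $m=2$.} Let $N>1$ be such that $2n-1$ divides $N-1$. Take the inner code of Lemma~\ref{lem:spread}, and apply Lemma~\ref{lem:align} with $\nu=N\mu d$ and $w=(N-1)\mu d/(2n-1)$. Source $s_1$ puts $V_1x$ on its input edges, and $s_2$ puts $V_2x'$ on its input edges. Terminal $t_j$ multiplies the vector on its output edges by $U_jH_{j1}^{-1}$, and obtains $x+x'$.

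The finitely many matrix entries used lie in an extension $F'$ of $F$ of some finite degree $g$. Identify $F'$ with $F^g$. Addition is then componentwise, and $F'$-linear maps are $F$-linear. We obtain a linear $(nwg,Ndg)$ code over $F$, whose rate is
\[
\frac{nw}{Nd}=\frac{N-1}{N}\cdot\frac{n\mu}{2n-1}.
\]
Letting $N\to\infty$ gives~(\ref{eq:rate}).

{\it Case 2: $m\geq3$.} We time-share over pairs of sources, in the manner of~\cite{bounds}. Read source indices modulo $m$. With the other sources silent, each pair $s_i,s_{i+1}$ forms a $2s/nt$ sum-network of min-cut at least $\mu$. By Case 1 and repetition of codes, all $m$ pairs have linear $(k,\ell)$ codes with common $k$ and $\ell$, and with $k/\ell$ arbitrarily close to $n\mu/(2n-1)$. (For a pair whose rate is larger than needed, set some message coordinates to zero.)

Let $c_1,\ldots,c_{m-1}\in F^2$ alternate between $(1,0)$ and $(0,1)$, and let $c_m=(1,1)$. Any two cyclically consecutive vectors form a basis. So $s_i$ can write its message in $F^{2k}=F^2\otimes F^k$ as
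\[
x_i=c_{i-1}\otimes a_i+c_i\otimes b_i,\qquad a_i,b_i\in F^k .
\]
In the $i$-th of $m$ phases, the pair $s_i,s_{i+1}$ delivers $b_i+a_{i+1}$ to all terminals. Each terminal then computes
\[
\sum_{i=1}^mc_i\otimes(b_i+a_{i+1})=\sum_{i=1}^mx_i .
\]
This is a linear $(2k,m\ell)$ code, which proves~(\ref{eq:rate}).

\medskip
{\bf Proof of Theorems~\ref{th:three} and~\ref{th:two}:}

For Theorem~\ref{th:three}, apply Lemma~\ref{lem:path} with $q=3$, so that $L=3\mu+2$. The inequality $(3\mu+2)/5<2\mu/3$ is equivalent to $\mu>6$. The two bounds of the lemma coincide when $5$ divides $L$, that is, when $\mu\equiv1\pmod5$.

Part A of Theorem~\ref{th:two} is Theorem~\ref{th:general} with $m=n=2$. Part B is Lemma~\ref{lem:path} with $q=2$. Here $L=2\mu+1$, which is divisible by $3$ when $\mu\equiv1\pmod3$.

\section{Conclusion}\label{sec:conclusion}
A $3s/3t$ sum-network of min-cut one always has capacity at least two thirds of its min-cut~\cite{shenvi}. We have shown that this guarantee fails at every min-cut $\mu\geq7$, and that no fraction above $3/5$ holds for all min-cuts. For $2s/2t$ sum-networks the best fraction is exactly $2/3$, and the worst-case capacity is determined to within $1/3$ for every $\mu$.

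We have not determined $\rho(3,3)$, which lies between $2/5$ and $3/5$, nor the smallest min-cut at which the $2/3$ guarantee fails. Our code aligns two sources at a time, because Lemma~\ref{lem:eig} uses the fact that every permutation of the lines of $K^2$ preserves sums of subspaces. The subspaces of $K^3$ have no such symmetry, so aligning three sources at once appears to need a different argument.

\end{document}
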